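\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\vev}[1]{\left\langle #1\right\rangle}

\title{The Br\'ezin--Zee relation without remainder:\\ the spectra of confined P\'olya ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Br\'ezin and Zee expressed the connected two-point Green's function of a unitarily invariant random matrix through the one-point function, up to a remainder. The diagrams responsible for the remainder are absent when the diagonal entries are independent. We determine all large $N$ spectra of such ensembles, assuming that they are confined: the norm has exponential moments of every order at speed $N$, as it does for a polynomial potential. Apart from point masses, a law occurs if and only if its $R$-transform is the velocity potential, on the axis, of an ideal axisymmetric flow of flux $4\pi$ through a pipe which is complete in a sense made precise below. These laws are in bijection with superlinear convex functions on intervals, modulo constants. Only the semicircles among them are freely infinitely divisible. They include the density of the $\varphi^4$ model at small positive coupling, and $R(a)=a+\kappa a^3$ occurs exactly for $0\le\kappa\le 1/12$.
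\end{abstract}

\section{Introduction}

We begin with the definitions. For each $N$ let $\varphi$ be a random $N$ by $N$ hermitean matrix whose law is invariant under unitary conjugation. Its Green's functions are
\[
G(z)=\vev{\frac1N\tr\frac1{z-\varphi}},\qquad
G_c(z,w)=\vev{\frac1N\tr\frac1{z-\varphi}\ \frac1N\tr\frac1{w-\varphi}}_c .
\]
We regard them as series in $1/z$ and $1/w$, and take large $N$ limits coefficient by coefficient. The sequence has \emph{limiting law} $\mu$ if $G(z)\to\int d\mu(x)/(z-x)$. The $R$-transform of $\mu$ is defined by $R(G)+1/G=z$.

For the distribution $e^{-N\tr U(\varphi)}d\varphi$, with $U$ a polynomial, Br\'ezin and Zee \cite{BZ} found that at large $N$
\begin{equation}\label{bz}
N^2G_c(z,w)=\partial_z\partial_w\log\frac{G(z)-G(w)}{z-w}+\text{remainder}.
\end{equation}
They described the remainder as irrelevant factorized terms, but it does affect the fluctuations. Without it, the variance of $\tr\varphi$ would tend to the variance of $\mu$. For $U=\varphi^2/2+g\varphi^4/4$ these two numbers are $\gamma^2$ and $\gamma^2+g\gamma^6$, where $\gamma^2+3g\gamma^4=1$ \cite{BIPZ,BZ1}.

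Collins, Mingo, \'Sniady and Speicher \cite{CMSS} identified the remainder. It is generated by the cumulants of matrix entries whose indices form two separate loops. Suppose then that we forbid all cumulants with more than one loop. This means that for a hermitean source $A$
\begin{equation}\label{single}
\log\vev{e^{N\tr A\varphi}}=N\tr H_N(A),\qquad H_N(t)=\frac1N\log\vev{e^{Nt\varphi_{11}}}.
\end{equation}
The single trace has moved from the action to the generating function. Diagonalizing $A$ shows that (\ref{single}) holds exactly when the diagonal entries of $\varphi$ are independent. Following \cite{FKK} we speak of a \emph{P\'olya ensemble}, although we do not require a density. Such ensembles obey (\ref{bz}) with no remainder, and our question is which functions $G$ they can have. Can the $G$ of the $\varphi^4$ model be one of them?

The obstacle is positivity, since most functions $H_N$ in (\ref{single}) define no probability distribution. The ensembles which are corners of one infinite matrix are classified \cite{Sch,Pic,OV}. They are built from Gaussian and Wishart terms, and they lead to freely infinitely divisible laws. For fixed $N$, F\"orster, Kieburg and K\"osters \cite{FKK} showed, under regularity assumptions, that the density of $\varphi_{11}$ can be exactly any P\'olya frequency function of order $N$. They also pointed out the lack of an explicit description of these functions. Exact formulas for the eigenvalue correlations are available \cite{KR,Kie,CZ}, but they hold equally for signed measures and do not decide positivity. We know of no earlier example whose limit fails to be freely infinitely divisible.

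We answer the question for \emph{confined} sequences, those with
\begin{equation}\label{conf}
\sup_N\frac1N\log\vev{e^{tN\|\varphi\|}}<\infty\qquad\text{for every }t>0 .
\end{equation}
This is the tail behavior of the polynomial ensembles of \cite{BZ}. It excludes Wishart matrices.

The answer has two forms. For the first, let $R$ be real analytic on $\R$ with $R'>0$, and put $J=R(\R)$. In three-dimensional space let $a$ be the coordinate along an axis, $b$ the distance from it, and $Q=b^2/4$. Near the axis define
\begin{equation}\label{flow}
x(a,Q)=\frac1\pi\int_0^\pi R(a+ib\cos\theta)\,d\theta,\qquad s(a,Q)=\int_0^Q x_a(a,Q')\,dQ' ,
\end{equation}
where subscripts denote derivatives. Then $x$ is the axisymmetric harmonic function equal to $R$ on the axis. It is the velocity potential of an ideal fluid, and $4\pi s$ is the flux through the disc of radius $b$, so $s$ labels the stream tubes. The map $(a,Q)\mapsto(x,s)$ has Jacobian $R'^2$ on the axis, and so has an analytic inverse near $J\times\{0\}$. We say that $R$ \emph{carries flux $4\pi\sigma$} if this inverse continues real analytically to $J\times[0,\sigma)$ and, for each $0<s<\sigma$,
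\begin{equation}\label{complete}
Q(\cdot,s)>0,\qquad \int Q(x,s)\,dx\ \text{ diverges at both ends of }J .
\end{equation}
In words, the flow fills a pipe with this flux and has no stagnation point inside. The divergence in (\ref{complete}) is what we mean by completeness of the pipe. The pipe is allowed to overlap itself.

For the second form, let $\cV$ be the set of lower semicontinuous convex functions $V:\R\to(-\infty,\infty]$ such that $V(x)/|x|\to\infty$ as $|x|\to\infty$ and the interior $J$ of $\{V<\infty\}$ is not empty. A smooth convex function on an open interval is \emph{steep} if its derivative takes every real value. We will show that for $V\in\cV$ the problem
\begin{equation}\label{pde}
\log v_{xx}+(sv)_{ss}=0\quad\text{on }J\times[0,1),\qquad v(x,1)=V(x),
\end{equation}
has exactly one solution $v^V$ which is continuous on $J\times[0,1]$, and is smooth and steep in $x$ for $0\le s<1$. We write $I_V=v^V(\cdot,0)$.

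\begin{theorem}
Let $R$ be a nonconstant real power series, convergent near $0$. The following are equivalent.
\begin{itemize}
\item[(a)] $R$ is the $R$-transform of the limiting law of a confined sequence of P\'olya ensembles.
\item[(b)] $R$ continues analytically along $\R$, with $R'>0$, and carries flux $4\pi$.
\item[(c)] $R$ is the inverse function of $I_V'$ for some $V\in\cV$.
\end{itemize}
Every $V\in\cV$ occurs, and $R$ determines $V$ up to an additive constant. Every sequence as in (a) satisfies (\ref{bz}) with zero remainder.
\end{theorem}

The last sentence follows readily from \cite{CMSS}; the classification is the new part. The function $V$ has a direct meaning. The ensembles that we construct have densities which, on multiples of the identity, are proportional to $e^{-N\tr V_N(\varphi)}$ with $V_N\to V$.

The proof studies the densities of all the corners of $\varphi$ at multiples of the identity. These obey a Toda equation with a maximum principle, and (\ref{pde}) is its continuum limit. Several ideas are borrowed. The use of Wronskians to certify positivity goes back to P\'olya \cite{Pol,Kar}. Taking the last determinant as the free datum is analogous to Rietsch's parametrization of totally positive Toeplitz matrices by corner minors \cite{Rie}. The passage to the continuum is in the spirit of monotone schemes \cite{BS}. The change of variables from the continuum Toda equation to an axisymmetric harmonic function is Ward's \cite{Ward}.

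\section{Diagrams}

Let us first relate $G$ and $G_c$ to $H_N$. The unit sphere of $\mathbb C^N$ has a $\frac14$-net with at most $81^N$ points, and $\|\varphi\|\le2\max|u^*\varphi u|$ over the net. By invariance,
\begin{equation}\label{net}
\vev{e^{tN\|\varphi\|}}\le81^N\left(e^{NH_N(2t)}+e^{NH_N(-2t)}\right).
\end{equation}
So (\ref{conf}) holds if and only if $\sup_NH_N(t)<\infty$ for each real $t$. Since $H_N$ is convex and vanishes at $0$, it is then bounded on compact sets uniformly in $N$.

Put $\kappa_k=H_N^{(k)}(0)/(k-1)!$. By (\ref{single}), the joint cumulant of the entries $\varphi_{i_1j_1},\dots,\varphi_{i_kj_k}$ is $N^{1-k}\kappa_k\sum_\pi\prod_l\delta_{j_l\,i_{\pi(l)}}$, summed over the $k$-cycles $\pi$. Counting index loops gives
\begin{equation}\label{genus}
\vev{\tr\varphi^{k_1}\cdots\tr\varphi^{k_r}}_c=\sum_\pi N^{2-r-2h(\pi)}\prod_{\text{cycles }C\text{ of }\pi}\kappa_{|C|}.
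\end{equation}
Here $\pi$ runs over the permutations of the $k_1+\dots+k_r$ factors that connect all the traces, and $h(\pi)\ge0$ is the genus. For $r=1$ the planar terms give the usual expression of a moment in free cumulants \cite{NS}.

\begin{lemma}\label{diag}
A confined P\'olya sequence has a limiting law if and only if $H_N$ converges pointwise to some $H$. In that case all derivatives converge locally uniformly, $H$ is real analytic on $\R$, the law has compact support and $R$-transform $H'$, and (\ref{bz}) holds with zero remainder.
\end{lemma}

\begin{proof}
Tilting the law by $e^{Nt\tr\varphi}$ replaces $H_N$ by $H_N(t+\cdot)-H_N(t)$. By (\ref{net}) the tilted laws satisfy $\vev{e^{N\|\varphi\|}}\le e^{CN}$, uniformly for $t$ in a compact set. Hence $\vev{\|\varphi\|^k}$ is bounded, with upper limit at most $C^k$. In the formula (\ref{genus}) for $\vev{N^{-1}\tr\varphi^k}$, the coefficient of $\kappa_k$ is at least $1$, and the other terms contain only lower cumulants. By induction every derivative of $H_N$ is locally bounded, uniformly in $N$.

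If $H$ is a subsequential limit, the numbers $H^{(k)}(t)/(k-1)!$ are therefore the free cumulants of a measure on $[-C,C]$. They are at most $(16C)^k$ in modulus \cite{NS}. So $H$ is analytic, and is determined by its Taylor series at $0$. This proves everything except the last claim.

By (\ref{genus}), the covariances of traces converge and their higher cumulants tend to zero. For an invariant sequence with these properties, \cite[Definition 2.10 and Theorem 2.12]{CMSS} give (\ref{bz}) with remainder $G'(z)G'(w)\sum\kappa_{m,n}G(z)^{m-1}G(w)^{n-1}$. Here $\kappa_{m,n}$ is the limit of $N^{m+n}$ times a cumulant of entries along two disjoint index loops, and these cumulants vanish.
\end{proof}

\section{Corners}

Let $p$ be a probability density in the Schwartz class, with characteristic function $\hat p$. An invariant $n$ by $n$ matrix with independent diagonal entries of density $p$ must have characteristic function $\det\hat p(A)$. We invert this with the Weyl, Harish-Chandra and Andr\'eief formulas, as in \cite{KR,FKK}. The result is the continuous integrable function
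\begin{equation}\label{dens}
f_n(X)=C_n\frac{\det[(-\partial)^{j-1}p(x_i)]_{i,j=1}^n}{\prod_{i<j}(x_j-x_i)},\qquad C_n>0,
\end{equation}
where the $x_i$ are the eigenvalues of $X$. The ensemble exists if and only if $f_n\ge0$.

At $x$ times the identity, $f_n$ is a positive multiple of
\[
\tau_n(x)=\det[(-1)^jp^{(i+j)}(x)]_{i,j=0}^{n-1},
\]
the Wronskian of $p,-p',\dots,(-\partial)^{n-1}p$. P\'olya's theorem \cite{Pol,Kar} states that if the Wronskians of $u_1,\dots,u_n$ are everywhere positive for $n=1,\dots,N$, then $\det[u_j(x_i)]>0$ for $x_1<\dots<x_N$. Thus
\begin{equation}\label{polya}
\tau_1,\dots,\tau_N>0\quad\Longrightarrow\quad f_N\ge0 .
\end{equation}

Jacobi's identity for minors gives the Toda equation
\begin{equation}\label{toda}
\tau_{n+1}\tau_{n-1}=\tau_n'^{\,2}-\tau_n\tau_n'',\qquad\tau_0=1 .
\end{equation}
As a guide, take $p\propto e^{-Nx^2/2}$. Then $\tau_n=c_np^n$, where $c_0=c_1=1$ and $c_{n+1}c_{n-1}=Nn\,c_n^2$. In general we therefore write, with these constants,
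\begin{equation}\label{subst}
\tau_n(x)=c_n\,e^{-Nn\,v(x,n/N)} .
\end{equation}
The variable $s=n/N$ runs over $S_N=\{1/N,2/N,\dots,1\}$, and (\ref{toda}) for $n<N$ becomes
\begin{equation}\label{eq}
\cE(v):=\log v_{xx}+\Delta_Nv=0\qquad(s<1).
\end{equation}
Here $\Delta_Nf$ is $N^2$ times the second difference of $sf(s)$ with step $1/N$, where $sf$ is taken to be $0$ at $s=0$. We also allow $N=\infty$, with $S_\infty=[0,1]$ and $\Delta_\infty f=(sf)''$. For every $N\le\infty$,
\begin{equation}\label{markov}
\Delta_N1=0,\qquad\Delta_Ns=2,\qquad\Delta_Nf\le0\ \text{ at a maximum of $f$ with }s<1 .
\end{equation}

By a \emph{solution of level $N$} on an open interval $J$ we mean a smooth function on $J\times S_N$ which has $v_{xx}>0$, satisfies (\ref{eq}), and is steep for every $s\in S_N$. Its \emph{top} is $v(\cdot,1)$ and its \emph{bottom} is $v(\cdot,\min S_N)$. We extend both by their limits at the ends of $J$ and by $+\infty$ beyond, so that they belong to $\cV$. Translating $x$, or adding an affine function of $x$, preserves solutions.

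In $\cV$ we write $V_k\to V$ for convergence at every point except possibly the ends of the domain of $V$. This is epi-convergence. It is equivalent to pointwise convergence of the Legendre transforms $V_k^*(t)=\sup_x(tx-V_k(x))$, which are finite \cite[Theorems 7.17 and 11.34]{RW}.

\section{Some comparisons}

This section uses only (\ref{markov}), so its estimates are uniform in the level.

\begin{lemma}\label{comp}
Let $v$ be a solution on $J$ and $K$ a compact interval. Let $u$ be smooth on $K\times S_N$ with $u_{xx}>0$ and $\cE(u)\ge0$. If $u\le v$ at the points of $(K\cap J)\times S_N$ where $s=1$ or $x\in\partial K$, then $u\le v$ on that whole set. The same holds for $K=\R$ if $u_x$ is bounded.
\end{lemma}

\begin{proof}
By monotonicity in $x$ and compactness of $S_N$, we have $v_x\to\pm\infty$ at the ends of $J$ uniformly in $s$. Hence $u-v-\epsilon(1-s)$ attains its maximum, for any $\epsilon>0$. A positive maximum would have $x$ interior and $s<1$. There $u_{xx}\le v_{xx}$ and $\Delta_Nu+2\epsilon\le\Delta_Nv$, which contradicts $\cE(u)\ge0$.
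\end{proof}

\begin{lemma}
Let $v$ be a solution on $J$ with top $V$. If $[x-d,x+d]\subset J$, then
\begin{equation}\label{up}
v(x,s)\le\max V(x\pm d)+(1-s)\log(3/d).
\end{equation}
For all $x\in J$, $t\in\R$ and $\rho>0$,
\begin{equation}\label{low}
v(x,s)\ge tx-\tfrac12\left[V^*(t+2\rho)+V^*(t-2\rho)\right]+(1-s)\log\rho .
\end{equation}
\end{lemma}

\begin{proof}
For $|\xi-x|<d$ let
\[
u(\xi,s)=\max V(x\pm d)+(1-s)\log\frac3d-(2-s)\log\cos\frac{\pi(\xi-x)}{2d}.
\]
Then $\cE(u)=\log((2-s)\pi^2/36)<0$, and $u\to\infty$ at the ends. So $v-u$ attains its maximum, and can do so only at $s=1$, where $v\le u$. This proves (\ref{up}).

For (\ref{low}), define $m$ and $x_0$ by $m\pm2\rho x_0=V^*(t\pm2\rho)$, and put
\[
u=tx-m+(1+s)\log\cosh\rho(x-x_0)+(1-s)\log\rho .
\]
Then $\cE(u)=\log(1+s)\ge0$ and $u(x,1)\le tx-m+2\rho|x-x_0|\le V(x)$. Apply Lemma \ref{comp} with $K=\R$.
\end{proof}

The proof of (\ref{up}) did not use steepness. For $d=3$ it also works with any $\sigma\in S_N$ in place of $1$, and gives
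\begin{equation}\label{up3}
v(x,s)\le\max v(x\pm3,\sigma)\qquad(s\le\sigma).
\end{equation}

Next we show that a solution depends continuously on its top.

\begin{lemma}\label{stab}
Let $v_k,\tilde v_k$ be solutions of the same level $N_k\le\infty$, whose tops $V_k,\tilde V_k$ both tend to $V\in\cV$. Let $J$ be the interior of the domain of $V$. Then $v_k-\tilde v_k\to0$ uniformly in $s$ and locally uniformly in $x\in J$.
\end{lemma}

\begin{proof}
We may assume $0\in J$ and $V\ge V(0)=0$. Then $V^*\ge V^*(0)=0$. By (\ref{up}) and (\ref{low}), on each compact subset of $J$ the solutions are eventually uniformly bounded. By convexity they are uniformly Lipschitz in $x$ there. Fix $0<\lambda<1$ and $\delta>0$, and put
\[
u_k(x,s)=\tilde v_k(\lambda x,s)+(1-s)\log\lambda-\delta,
\]
so that $\cE(u_k)=0$. We apply Lemma \ref{comp} on an interval $K=[\alpha,\beta]$ with $\lambda K\subset J$, which contains a given compact subset of $J$. We describe the choice of $\beta$; that of $\alpha$ is symmetric. There is nothing to check at $\beta$ for those $k$ for which $v_k$ is not defined there.

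If $\omega=\sup J$ is finite, take $\omega<\beta<\omega/\lambda$. Then $u_k(\beta,s)$ stays bounded. Since $V^*(t)\le\omega t$ for $t\ge0$, (\ref{low}) with $\rho=1$ gives $v_k(\beta,s)\ge t(\beta-\omega)-o(1)$ for every $t\ge2$.

If $\omega=\infty$, take $\beta$ large, $\rho=1$, and $t+2$ a subgradient of $V$ at $\beta$. Then (\ref{low}) and (\ref{up}) give
\begin{align*}
v_k(\beta,s)&\ge V(\beta)-2\beta-o(1),\\
u_k(\beta,s)&\le V(\lambda\beta+3)+o(1)\le(\lambda+3/\beta)V(\beta)+o(1),
\end{align*}
and $V(\beta)/\beta$ is as large as we please. In both cases $u_k\le v_k$ at $\beta$ for large $k$.

At $s=1$, let $x_k\to x\in K$. Then $\tilde V_k(\lambda x_k)\to V(\lambda x)\le V(x)$. Also $\liminf V_k(x_k)\ge V(x)$, because $V_k(x_k)\ge tx_k-V_k^*(t)$ for all $t$. So for large $k$ we have $u_k\le v_k$ on the top as well, and Lemma \ref{comp} applies. Let $\lambda\to1$ and $\delta\to0$, and then exchange the two sequences.
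\end{proof}

In the other direction, the bottom controls the top.

\begin{lemma}\label{cpt}
If the bottoms $I_k$ of a sequence of solutions converge to $I\in\cV$, then a subsequence of the tops $V_k$ converges in $\cV$.
\end{lemma}

\begin{proof}
Let $m=\min V_k$ and $\{V_k\le m+1\}=[x_0-d,x_0+d]$. By convexity $V_k(x)\ge m-\frac12+|x-x_0|/(2d)$, so $V_k^*(t)\le tx_0-m+\frac12$ for $|t|\le1/(2d)$. Put $m'=m-(1-s_0)\log d$, where $s_0$ is the smallest value of $s$. Use (\ref{low}) with $t=\pm1/(4d)$ and $\rho=1/(8d)$, and (\ref{up}) with $d/2$. We obtain
\[
I_k(x)\ge m'-3+\frac{|x-x_0|}{4d}\ \text{ for all }x,\qquad I_k(x)\le m'+3\ \text{ for }|x-x_0|<\frac d2 .
\]
Hence $|m'-\min I_k|\le3$. Moreover the set $\{I_k\le\min I_k+6\}$ contains $\{|x-x_0|<d/2\}$ and lies in $\{|x-x_0|\le48d\}$. Since $I_k\to I$, the minima converge, and for large $k$ these sets are uniformly bounded and contain a fixed interval. So $x_0$, $\log d$ and $m$ are bounded.

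Along a subsequence the $V_k$ are thus bounded below, and bounded above on a fixed interval. A further subsequence has a convex epi-limit $V$ whose domain has interior. If this domain is unbounded, (\ref{up3}) gives $I(x)\le\max V(x\pm3)$ far out in it. So $V$ is superlinear.
\end{proof}

\section{Periodic $V''$}

Before the general case we treat potentials for which $V''$ is smooth, positive and periodic. We call them \emph{corrugated}. They are dense in $\cV$: approximate $V$ by smooth functions $V_k$ with $V_k''>0$, keep $V_k$ on $[-k,k]$, and continue $V_k''$ to a positive periodic function.

The degeneracy of $\Delta_\infty$ at $s=0$ is only apparent. Let $B$ be the ball of radius $2$ in $\R^4$, and put $s=|y|^2/4$ for $y\in B$. On radial functions the Laplacian is $\Delta_y=s\partial_s^2+2\partial_s=\Delta_\infty$. So the equation of level $\infty$ reads
\begin{equation}\label{five}
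\log v_{xx}+\Delta_yv=0 .
\end{equation}

We use the Evans--Krylov theory \cite[Chapter 17]{GT}, \cite[Chapters 6 and 9]{CC}. If $F$ is smooth, concave and uniformly elliptic, then solutions of $F(D^2f)=0$ obey local estimates of all orders in terms of $\sup|f|$, in the interior and at a smooth boundary with smooth data. By the continuity method the Dirichlet problem has a unique smooth solution. Since the estimates are local, this applies to the product of a circle and $\overline B$.

\begin{lemma}\label{per}
Let $V$ be corrugated. For each $N\le\infty$ there is a solution $v_N$ of level $N$ on $\R$ with top $V$, such that $v_N-V$ is periodic in $x$ and $|v_N-v_\infty|\le C_VN^{-2}$ on $\R\times S_N$.
\end{lemma}

\begin{proof}
Up to a linear term, $V=\theta x^2/2+f_0$ with $f_0$ periodic. Choose a smooth concave function $\ell$ on $\R$, with $\ell'$ between two positive constants, equal to $\log$ on $[\min V'',\max V'']$. Solve $\ell(\theta+f_{xx})+\Delta_yf=0$ with $f$ periodic in $x$ and $f=f_0$ on $\partial B$. By uniqueness $f$ is radial in $y$, so it is a smooth function of $(x,s)$. The function $q=\theta+f_{xx}$ obeys $\ell'(q)q_{xx}+\ell''(q)q_x^2+\Delta_yq=0$. By the maximum principle $\min V''\le q\le\max V''$. Hence $v_\infty=\theta x^2/2+f$ solves (\ref{five}).

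For finite $N$ we seek $v_N=V+\psi$, where $\psi$ is periodic, vanishes at $s=1$, and solves $-\psi_{xx}=V''-e^{-\Delta_N\psi}$ for $s<1$. Taylor's formula gives $\Delta_Nv_\infty-\Delta_\infty v_\infty=O(N^{-2})$. So for large $C_V$ the functions $\psi^\pm=v_\infty-V\pm C_VN^{-2}(1-s)$ are a supersolution and a subsolution. For large $\Lambda$ the map
\[
\psi\mapsto(\Lambda-\partial_x^2)^{-1}\left(\Lambda\psi+V''-e^{-\Delta_N\psi}\right),
\]
acting on the components with $s<1$, is order preserving on $\{\psi^-\le\psi\le\psi^+\}$ and maps this set into itself. Its iterates from $\psi^-$ increase to a fixed point, which is smooth by bootstrapping. Finally $(v_N)_{xx}$ is positive and periodic, so $v_N$ is steep.
\end{proof}

\section{General $V$}

\begin{lemma}\label{gen}
For $V\in\cV$, problem (\ref{pde}) has a unique solution $v^V$ in the class described in the Introduction, and it is real analytic on $J\times[0,1)$. Let $v_k$ be solutions with tops tending to $V$, and with levels that tend to $\infty$ or equal $\infty$. Then $v_k-v^V\to0$ uniformly in $s$ and locally uniformly on $J$, and the bottoms tend to $I_V$ in $\cV$.
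\end{lemma}

\begin{proof}
Take corrugated $V_j\to V$. By Lemma \ref{stab}, applied to any two subsequences, their solutions of level $\infty$ form a Cauchy sequence on compact subsets of $J\times[0,1]$. Call the limit $v^V$. It is continuous, equals $V$ at $s=1$, and obeys (\ref{low}). Given $v_k$ of level $N_k$, let $j(k)\to\infty$ so slowly that $C_{V_{j(k)}}N_k^{-2}\to0$. Lemmas \ref{stab} and \ref{per} then give $v_k-v^V\to0$.

For regularity we need local bounds on $q=v_{xx}$ from both sides, where $v$ is the solution of (\ref{five}) for $V_j$. We argue in the manner of Bernstein and Pogorelov, with constants independent of large $j$. Let $L=q^{-1}\partial_x^2+\Delta_y$. From (\ref{five}) and its $x$ derivatives,
\[
Lv=1-\log q,\qquad L(v_x^2/2)=q+|\nabla_yv_x|^2,\qquad L\log q=-|\nabla_y\log q|^2 .
\]

\emph{Upper bound.} Let $0\le\eta\le1$ be a smooth cutoff supported in $J\times B$. Choose a constant $\beta>0$ with $2\beta v_x^2\le1$ on its support. At the maximum of $\Phi=\log q+\beta v_x^2/2+2\log\eta$ we have $\nabla_y\Phi=0$, so
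\[
|\nabla_y\log q|^2\le2\beta^2v_x^2|\nabla_yv_x|^2+C\eta^{-2}\le\beta|\nabla_yv_x|^2+C\eta^{-2}.
\]
Therefore $0\ge L\Phi\ge\beta q-C(1+q^{-1})\eta^{-2}$. This bounds $q\eta^2$ at that point, and hence everywhere.

\emph{Lower bound.} Now let $\eta=1-|y|^2/4$ and
\[
\Phi=-\log q-v+\log\cosh x+2\log\eta\qquad\text{on }\R\times B .
\]
For each $j$, $q$ is bounded below and $v$ grows quadratically, so $\Phi$ attains its maximum. Put $E=1/(q\cosh^2x)$. At the maximum
\[
0\ge L\Phi\ge E-1+\log q-C\eta^{-2},\qquad-\log q\le E/2+2|x| .
\]
Thus $E\eta^2\le C(1+|x|)$ there, and
\[
\Phi=\log(E\eta^2)+3\log\cosh x-v\le C+4|x|-v\le C'
\]
by (\ref{low}) with $t=\pm4$ and $\rho=1$. So $q\ge e^{-C'}\eta^2e^{-v}$ everywhere.

Equation (\ref{five}) is therefore uniformly elliptic along the sequence on compact subsets of $J\times B$. By the interior estimates $v^V$ is a smooth solution there. Smooth solutions of analytic elliptic equations are analytic \cite{Mor}. Being radial, $v^V$ is analytic in $(x,s)$.

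\emph{Steepness.} At an infinite end of $J$ this follows from (\ref{low}) with $|t|$ large. At a finite right end $\omega$, normalize $V\ge V(0)=0$ as before, and take $\rho=1/(\omega-x)$ and $t=2\rho$ in (\ref{low}). This gives $v^V\ge-2-(1-s)\log(\omega-x)$. So for $s<1$ the function, and hence its derivative, tends to $\infty$. The left end is the same. In particular the supremum defining $I_V^*(t)$ is attained at a single point inside $J$. By convexity the Legendre transforms of the bottoms converge to $I_V^*$.

\emph{Uniqueness.} If $v$ is a smooth steep solution on $J\times[0,1)$, then for $0<\sigma<1$
\begin{equation}\label{resc}
v^{(\sigma)}(x,s)=\sigma^{-1}v(x,\sigma s)+\tfrac12s\log\sigma
\end{equation}
is a solution of level $\infty$. If $v$ has boundary value $V$, the tops of $v^{(\sigma)}$ tend to $V$ as $\sigma\to1$. Hence $v=v^V$.
\end{proof}

We can now return to the matrices.

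\medskip\noindent\emph{Every $V$ occurs, and (c) implies (a).} Given $V\in\cV$, choose corrugated $V_N\to V$. Let $v_N$ be the solution of level $N$ with top $V_N$ from Lemma \ref{per}, and $I_N$ its bottom. The density $p\propto e^{-NI_N}$ is a Gaussian times a smooth periodic function, so it is in the Schwartz class. Normalizing it adds a constant to $v_N$. By induction on $n$ in (\ref{toda}), its determinants $\tau_1,\dots,\tau_N$ are given by (\ref{subst}), and are positive. By (\ref{polya}), $f_N$ is the density of a P\'olya ensemble. On multiples of the identity it is proportional to $e^{-N^2V_N(x)}$.

By Lemma \ref{gen}, $I_N\to I_V$. We also have $tx-I_N(x)\le\max I_N^*(t\pm\epsilon)-\epsilon|x|$ for every $\epsilon>0$. Laplace's method therefore gives $H_N(t)\to I_V^*(t)-I_V^*(0)$ for all $t$. Each $H_N$ is finite, so the sequence is confined. By Lemma \ref{diag} it has a limiting law, whose $R$-transform is $(I_V^*)'$, the inverse of $I_V'$.

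\medskip\noindent\emph{(a) implies (c).} By Lemma \ref{diag}, $H_N\to H$, where $H$ is analytic and not affine. Add to $\varphi$ an independent Gaussian unitary matrix whose diagonal entries have variance $N^{-2}$. This adds $t^2/(2N)$ to $H_N$. The diagonal entries now have a Schwartz density $p$, and every corner has a continuous, strictly positive density. By (\ref{dens}), $\tau_1,\dots,\tau_N>0$.

Put $M=N-1$, and define $v$ on $\R\times S_M$ by (\ref{subst}) with $M$ in place of $N$. By (\ref{toda}), $v_{xx}>0$, also at the top. The bottom $I_N=-M^{-1}\log p$ is steep, because it is convex and $p$ has all exponential moments. By (\ref{up3}) every $v(\cdot,s)$ is superlinear, hence steep. So $v$ is a solution of level $M$.

The probability density proportional to $e^{Mtx}p(x)$ is log-concave. Its maximum is $\exp[MI_N^*(t)-NH_N(Mt/N)]$, and its variance is $H_N''(Mt/N)/N$. For a log-concave density, the square of the maximum times the variance lies in $[1/12,1]$ \cite{BC}. Hence $I_N^*(t)\to H(t)$ wherever $H''(t)>0$. These points are dense, so by convexity the limit holds everywhere. Thus $I_N\to H^*$ in $\cV$. By Lemma \ref{cpt} a subsequence of the tops tends to some $V$, and by Lemma \ref{gen}, $H^*=I_V$.

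\medskip\noindent\emph{$R$ determines $V$.} By analytic continuation along $\R$, $R$ determines $J$, and $I_V$ up to a constant. Write $v^V=\sum_kh_k(x)s^k$ near $s=0$. The coefficient of $s^k$ in (\ref{pde}) expresses $(k+1)(k+2)h_{k+1}$ through $h_0'',\dots,h_k''$. By analyticity $v^V$ is determined up to that constant on $J\times[0,1)$, and by continuity so is $V$.

\section{Flow in a pipe}

It remains to prove that (b) and (c) are equivalent. The functions (\ref{flow}) have the expansion $x=\sum_k(-Q)^kR^{(2k)}(a)/k!^2$. Comparing powers of $Q$ shows that they are the only analytic solution near the axis of
\begin{equation}\label{stokes}
s_Q=x_a,\qquad s_a=-Qx_Q,\qquad x(a,0)=R(a),\qquad s(a,0)=0 .
\end{equation}
Inverting the Jacobian matrix turns (\ref{stokes}) into
\begin{equation}\label{hod}
a_x=Q_s,\qquad Qa_s=-Q_x,\qquad a(x,0)=R^{-1}(x),\qquad Q(x,0)=0 .
\end{equation}

Assume (c). Since $I_V$ is analytic and steep with $I_V''>0$, $R$ is analytic on $\R$ with $R'>0$ and range $J$. With $v=v^V$, put
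\[
a=(sv)_{xs},\qquad Q=sv_{xx}.
\]
These functions are analytic on $J\times[0,1)$. They satisfy (\ref{hod}), the second equation being the $x$ derivative of (\ref{pde}). So they continue the inverse of (\ref{flow}). Condition (\ref{complete}) says that $v_{xx}>0$ and that $v$ is steep. This proves (b).

Assume (b). By analytic continuation, (\ref{hod}) holds on $J\times[0,1)$. The function $q=Q/s$ is analytic and positive there, since $q(x,0)=(R^{-1})'(x)$. Choose $I$ with $I'=R^{-1}$, and define $v$ by
\[
sv(x,s)=sI(x)-\int_0^s(s-s')\log q(x,s')\,ds' .
\]
Then $(sv)_{xss}=-Q_x/Q=a_s$, and comparing values at $s=0$ gives $(sv)_{xs}=a$. Next $(sv)_{xxs}=a_x=Q_s$ gives $v_{xx}=q$. So $v$ solves the equation in (\ref{pde}). It is steep for $s>0$ by (\ref{complete}), and for $s=0$ because $I'=R^{-1}$. The rescaled functions (\ref{resc}) are solutions of level $\infty$, with bottoms $I/\sigma\to I$. By Lemmas \ref{cpt} and \ref{gen}, $I=I_V$ for some $V\in\cV$. This completes the proof of the Theorem.

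\section{Examples and sums}

In examples the streamlines are often graphs over the axis. Suppose that for $0\le s<\sigma$ and all real $a$, the second equation of (\ref{flow}) has an analytic solution $Q(a,s)$, vanishing at $s=0$, along which $x_a>0$. By (\ref{stokes}), along a streamline
\[
\frac{dx}{da}=x_a+\frac{Qx_Q^2}{x_a}\ge x_a .
\]
If $\int x_a\,da$ and, for $s>0$, $\int Qx_a\,da$ diverge at both ends of each streamline, then $(a,s)\mapsto(x,s)$ is an analytic diffeomorphism of $\R\times[0,\sigma)$, and $R$ carries flux $4\pi\sigma$.

\medskip\noindent\emph{A cubic $R$.} Let $R=\kappa_1+\kappa_2a+\kappa_3a^2+\kappa_4a^3$ have degree at least two. We claim that it occurs in the Theorem if and only if
\begin{equation}\label{cubic}
\kappa_4>0\qquad\text{and}\qquad m:=\kappa_2-\frac{\kappa_3^2}{3\kappa_4}\ge\sqrt{12\kappa_4}.
\end{equation}
Indeed $R'>0$ forces $\kappa_4>0$ and $m>0$. After shifting $a$ and $x$ we have $R=ma+\kappa_4a^3$, so
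\[
x=ma+\kappa_4a^3-6\kappa_4aQ,\qquad s=Q(m+3\kappa_4a^2-3\kappa_4Q).
\]
On the line $x=0$ the inverse map has $a=0$, and $Q(0,s)$ has a square root singularity at $s_*=m^2/(12\kappa_4)$. This is a ring of stagnation points, and no flux above $4\pi s_*$ is carried. For $s<s_*$ take the smaller root $Q(a,s)$. Then $x_a=[(m+3\kappa_4a^2)^2-12\kappa_4s]^{1/2}>0$, and $Qx_a\to s$ as $|a|\to\infty$. So $R$ carries flux $4\pi s_*$, which proves (\ref{cubic}).

In particular $a+\kappa a^3$ occurs exactly for $0\le\kappa\le1/12$. It is the $R$-transform of some probability measure on the larger range $-1/12\le\kappa\le1/4$ \cite[Corollary 2.5]{CG}. At finite $N$, by Marcinkiewicz's theorem, $H_N'$ can never be a cubic polynomial.

\medskip\noindent\emph{The $\varphi^4$ density.} Take $U=\varphi^2/2+g\varphi^4/4$ with $g>0$, and put $c=g\gamma^4$. Property (a) is invariant under dilation, so we divide $\varphi$ by $\gamma$. The Green's function of \cite{BIPZ} is then $G=u+cu^3$, where $z=u+1/u$. With $\xi=\sqrt c\,u$ this gives
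\[
R'(a)=\frac{1+c(1-\xi^2)(1+\xi^2)^{-2}}{1+3\xi^2},\qquad\xi+\xi^3=\zeta:=\sqrt c\,a .
\]
The function $\xi(\zeta)$ branches only at $\pm2i/\sqrt{27}$. So it is univalent on the disc of radius $(1+|\zeta_0|)/3$ about each real $\zeta_0=\sqrt c\,a$. Put $r=(8/R'(a))^{1/2}$, which is $O(1+|\zeta_0|)$ for small $c$. Koebe's distortion theorem, applied to $\xi'=1/(1+3\xi^2)$, shows that $1+3\xi^2$ changes by a factor $1+O(\sqrt c)$ on the disc $|a'-a|\le r$. In particular it has positive real part, so $|1+\xi^2|\ge2/3$. Thus $R'(a')/R'(a)=1+O(\sqrt c)$ on that disc, uniformly in $a$.

For small $g$ it follows that $\frac12R'(a)\le x_a\le\frac32R'(a)$ whenever $Q\le2/R'(a)$. Each streamline with $s<1$ is then a graph, on which $Qx_a\ge s/3$. Since $R(\R)=\R$, both integrals diverge, and $R$ carries flux $4\pi$. Hence \emph{for all sufficiently small $g>0$ there is a confined P\'olya sequence with the same limiting $G$ as the $\varphi^4$ model, and for this sequence (\ref{bz}) has no remainder.}

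\medskip\noindent\emph{Sums.} Adding independent confined P\'olya matrices adds the functions $H_N$. So the laws of the Theorem are closed under free convolution. This yields a statement about fluids alone: if $R_1$ and $R_2$ carry flux $4\pi$, then so does $R_1+R_2$. Also, multiplying $R$ by $t>0$ multiplies $x$ and $s$ by $t$. Hence a free convolution power $\mu^{\boxplus t}$ occurs exactly when the $R$-transform of $\mu$ carries flux $4\pi/t$.

Finally, a compactly supported law is freely infinitely divisible if and only if $R$ extends to an analytic function with nonnegative imaginary part on the upper half plane \cite{NS}. If such a function is also real and analytic along the whole real axis, its Nevanlinna measure vanishes and it is affine. So the semicircles are the only freely infinitely divisible laws in the Theorem.

\section{Conclusion}

Among confined ensembles, removing all cumulants with more than one index loop leaves as much freedom in $G$ as the choice of a convex potential. Whether a given $G$ survives is decided by a linear problem: extend $R$ harmonically off an axis, and find how much flux the resulting flow carries.

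We have not classified ensembles in which the remainder of (\ref{bz}) vanishes only in the limit, nor P\'olya sequences that violate (\ref{conf}). For the latter, the Wishart law gives a hint. Its transform $R=\lambda/(1-a)$ is the potential of a point sink on the axis, which absorbs flux $4\pi\lambda$. The value $\lambda=1$, at which this flux is $4\pi$, is where Wishart ensembles with a non-integer number of degrees of freedom begin to exist. We expect that the unconfined case is described by pipes with sources and sinks on the axis, but we have not proved this.

\end{document}
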